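# NEAR-OPTIMAL EQUIVARIANT GRAPH EDITING IN FEW PARALLEL STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph edit networks and discrete graph diffusion models change a graph through many simultaneous decisions at nodes and node pairs. An equivariant model must treat symmetric positions alike, so it cannot in general follow a shortest edit script. We determine the cost of this restriction for undirected, node-labeled graphs on $n$ node slots. Our editors are arbitrary equivariant functions, without computational limits, which draw their edits independently and receive no node identifiers or hidden noise. For $0<\varepsilon\le1$, we prove that an editor that remembers its past graphs can realize any graph-to-graph map exactly, in $O(\varepsilon^{-1}\log n)$ expected steps and with at most $1+\varepsilon$ times the graph edit distance in expected edits. For $\varepsilon\le1/100$, this number of steps is optimal in the worst case. For any fixed target, an editor that sees only the current graph attains the same number of edits in $O(\varepsilon^{-1}\log^7 n)$ expected steps. Finally, a constant number of steps forces a polynomial overhead on some pairs of graphs.

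## 1 INTRODUCTION

Predicting edits is an attractive way to map one graph to another, because consecutive graphs often differ in few places and all edit decisions can be made at once. Paassen et al. (2021) built graph edit networks (GENs) on this idea. They proved that a GEN comes close to the graph edit distance if it reproduces a teaching signal obtained from an optimal node mapping. They also noticed that this hypothesis can fail: on an unlabeled ring, every node receives the same edits.

A stronger encoder does not help here. No deterministic equivariant model turns a ring into a path, although one edit would suffice. Zhao et al. (2024) met the same obstacle in graph generation. They proposed that the randomness of a diffusion process overcomes it, and left the conditions for a successful transformation to future work.

Random edits do break symmetry, but the two obvious ways to use them each give up one advantage of edits. Making about one edit at a time keeps the script short, but the number of steps grows with its length. Randomizing the whole graph removes its symmetries at once, but takes order $n^2$ edits however close the target is. It is thus unclear whether editing can be equivariant, parallel, and sparse at the same time.

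In this work, we answer this question for equivariant editors of unlimited expressive power that draw their edits independently. With all bounds in expectation, we prove that

a) an editor with memory realizes any graph dynamical system in $O(\varepsilon^{-1}\log n)$ steps per transition, within a factor $1+\varepsilon$ of the edit distance;

b) for a fixed target, $O(\varepsilon^{-1}\log^7n)$ steps suffice without memory, auxiliary labels, or additional nodes;

c) the bound in a) is optimal up to a constant factor for $\varepsilon\le1/100$; and

d) an editor limited to $K$ steps can be forced to exceed the edit distance by a factor $\Omega_K(n^{1/(4K+3)})$.

## 2 BACKGROUND

**Graph Edits:** The graph edit distance is the least number of insertions, deletions, and relabelings that make one graph isomorphic to another (Sanfeliu & Fu, 1983). It equals the cost of a best bijection between the node sets, padded with empty nodes (Bougleux et al., 2017; Paassen et al., 2021, Theorem 1). The closest earlier guarantee to ours is Corollary 1 of Paassen et al. (2021), which assumes that the network can follow one particular bijection. We do not make this assumption.

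**Factorized Graph Generators:** DiGress (Vignac et al., 2023) and DeFoG (Qin et al., 2025) repeatedly apply an equivariant network and resample nodes and edges independently. Our model captures this kind of step. Li et al. (2026) study when a Markov editor preserves source–target pairs, with identifiable edges and one edit at a time. Anari et al. (2024) bound the rounds needed for parallel sampling with a counting oracle. Their restriction is the number of queries, whereas ours is symmetry.

**Symmetry Breaking:** Automorphic nodes and pairs have equal equivariant representations (Srinivasan & Ribeiro, 2020; Zhao et al., 2024). Random node features avoid this (Abboud et al., 2021), and suitable hidden noise lets an equivariant function represent any equivariant conditional distribution (Lawrence et al., 2025). With such noise, one step suffices. We study models whose only randomness lies in the edits themselves. Strategies that respect the symmetries of the past were considered for coordination games by Crawford & Haller (1990).

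**Techniques:** We use the fact that a best symmetric strategy of a team is a Nash equilibrium (Emmons et al., 2022), and we derive the case we need. We also borrow low-probability attempts from parallel algorithms (Luby, 1986), the union bound for the asymmetry of random graphs (Erdős & Rényi, 1963), and the passage to stationary policies (Bertsekas & Tsitsiklis, 1991). The graph in Theorem 3 is a consistency graph in the style of Cai et al. (1992) and Feige et al. (1996).

## 3 EQUIVARIANT GRAPH EDITORS

We first define editors (Section 3.1), then describe our objective (Section 3.2) and its repeated use (Section 3.3), and finally state our results (Section 3.4). Logarithms have base 2, and $n\ge2$.

### 3.1 GRAPHS AND EDITORS

Let $V=\{1,\dots,n\}$ be a set of *slots*. A *position* is a slot or an unordered pair of distinct slots. A *graph* $X$ assigns a symbol $X_\omega$ to each position $\omega$: a bit to each pair, and a label from a finite alphabet to each slot. An *edit* changes the symbol at one position. It *touches* the one or two slots of that position.

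Let $\rho(X,Y)$ count the positions at which $X$ and $Y$ differ. A *copy* of $Y$ is a graph $\pi Y$ for a permutation $\pi$ of $V$. We set
$$d(X,Y)=\min_\pi\rho(X,\pi Y).$$

Node insertions and deletions are represented by a label for empty slots. For graphs with $M$ and $N$ nodes, padded to $M+N$ slots, $d$ is the graph edit distance with unit costs. Under this convention, intermediate states may have edges at empty slots.

**Definition 1** (Editor). A *profile* $p$ gives a distribution $p_\omega$ over symbols for each position $\omega$. A *step* draws the next graph from a profile, independently at all positions. Its edits are the changes that result. A *recurrent editor* maps each history $(X_0,\dots,X_t)$ to a profile, such that
$$p(\pi X_0,\dots,\pi X_t)=\pi\,p(X_0,\dots,X_t)\quad\text{for all }\pi.$$
It is *memoryless* if the profile depends on $X_t$ alone.

Each profile of an editor is invariant under the permutations that preserve its input. Conversely, choosing such a profile for one input in each isomorphism class defines an editor.

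This model omits two features of the probabilistic GEN that couple different positions: the randomly drawn edge filters, and the edge that accompanies a node insertion. Our upper bounds do not use them, and our lower bounds do not cover them.

### 3.2 OBJECTIVE

Rather than commit to one node mapping, we keep a family $\mathcal F$ of candidate targets, initially all nearest copies of the desired graph. Consider a step from $X$ to $X'$ with $m$ edits. Let $u$ be the largest number of these edits that agree with a single $T\in\mathcal F$, and let $\mathcal F'$ be the set of candidates that attain this maximum. For $0<\eta\le\frac12$, we choose an invariant profile that maximizes
$$\mathbb E\,[\,u-(1-\eta)m\,]. \tag{1}$$

Doing nothing has value zero, so a maximizer wastes at most an $\eta$ fraction of its expected edits. Less obviously, its first-order conditions decide the fate of every possible edit with probability at least $\eta$. This holds even when the step makes almost no edits, since a few edits can eliminate many candidates.

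### 3.3 INFERENCE

A recurrent editor replaces $\mathcal F$ by $\mathcal F'$ and repeats. A memoryless editor cannot do so, because $X'$ may have new automorphisms that do not preserve $\mathcal F'$.

We therefore undo the wasted edits after each step. This needs memory too, and we find it inside the graph. After polylogarithmically many edits, every sufficiently large graph has a set of node pairs that can be used as blank registers.

### 3.4 THEORY

Our first result applies to every graph dynamical system.

**Theorem 1** (Near-optimal editing). *Let $0<\varepsilon\le1$, and let $F$ be any map from isomorphism classes of graphs on $n$ slots to such classes. There is a recurrent editor that, from every $G$, almost surely comes to rest at a copy of $F(G)$ and makes at most $(1+\varepsilon)\,d(G,F(G))$ edits in expectation. It is unfinished after $t$ steps with probability at most $2n^2e^{-\varepsilon t/4}$. In particular, it needs $O(\varepsilon^{-1}\log n)$ steps in expectation.*

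The proof is in Appendix A.1. Next, we remove the memory. The editor then no longer knows its starting graph, so we fix the target. The target may be one isomorphism class or any graph property.

**Theorem 2** (Editing without memory). *Let $0<\varepsilon\le1$, and let $\mathcal H$ be a non-empty set of graphs on $n$ slots that is closed under isomorphism. There is a memoryless editor that makes no edits on $\mathcal H$ and, from every $G$, reaches $\mathcal H$ with at most $(1+\varepsilon)\min_{H\in\mathcal H}d(G,H)$ edits and $O(\varepsilon^{-1}\log^7n)$ steps in expectation. The implied constant is absolute.*

The proof is in Appendix A.2. It includes the case of a single label, where the editor can only flip edges. Our remaining results are lower bounds, which hold even with memory and for any label alphabet.

**Theorem 3** (Optimality). *For every $n\ge65$ there are unlabeled graphs $G,H$ with $n$ nodes such that the following holds for all $0<\varepsilon\le1/100$. Every recurrent editor that almost surely reaches a copy of $H$ from $G$, with at most $(1+\varepsilon)\,d(G,H)$ edits in expectation, needs at least $\log n/(280\varepsilon)$ steps in expectation.*

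**Theorem 4** (Constantly many steps). *For every $K\ge1$ there is $c_K>0$ such that, for infinitely many $n$, some unlabeled graphs $G,H$ with $n$ nodes have the following property. Every recurrent editor that reaches a copy of $H$ from $G$ within $K$ steps with probability at least $\frac12$ makes at least $c_K\,n^{1/(4K+3)}\,d(G,H)$ edits in expectation.*

The proofs are in Appendices A.3 and A.4. Theorems 1 and 3 together give the exact order.

**Corollary 1** (The price of symmetry). *For $n\ge65$ and $0<\varepsilon\le1/100$, the worst-case expected number of steps that recurrent editors need to reach a target almost surely, with expected edits within a factor $1+\varepsilon$ of $d$, is $\Theta(\varepsilon^{-1}\log n)$.*

The upper bounds concern expressive power. We do not claim that the profiles can be computed or learned efficiently. Nor can message passing represent them in general, since it does not separate all orbits (Xu et al., 2019).

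## 4 CONCLUSION

Equivariance and independent decisions are compatible with almost shortest edit scripts for every pair of graphs. With memory, the worst-case price is $\Theta(\varepsilon^{-1}\log n)$ steps for small $\varepsilon$. For a fixed target, giving up memory costs at most a further polylogarithmic factor. We have not optimized that factor, and it is open whether any is necessary. It is also open how many steps are needed when a large constant overhead is allowed.

## A PROOFS

### A.1 PROOF OF THEOREM 1

We use two lemmas: Lemma 1 analyzes one step and Lemma 2 iterates it. For later use, we state both for an arbitrary permutation group $\Gamma$ on a finite set of positions, where positions in the same orbit have the same finite alphabet.

Let $X$ be a $\Gamma$-invariant assignment of symbols, and let $\mathcal F$ be a non-empty $\Gamma$-invariant family of assignments. For a step $X\to X'$, define $m$, $u$, and $\mathcal F'$ as in Section 3.2.

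An edit $(\omega,\sigma)$, which sets $\omega$ to $\sigma\ne X_\omega$, is *live* if $T_\omega=\sigma$ for some $T\in\mathcal F$. The step *settles* this edit if either

- $X'_\omega=X_\omega$ and no $T\in\mathcal F'$ has $T_\omega=\sigma$, or
- $X'_\omega\ne X_\omega$ and every $T\in\mathcal F'$ has $T_\omega=X'_\omega$.

**Lemma 1.** *For $0<\eta\le\frac12$ there is a $\Gamma$-invariant profile that makes only live edits, satisfies $\mathbb Eu\ge(1-\eta)\mathbb Em$, and settles each live edit with probability at least $\eta$.*

*Proof.* Let $p$ maximize (1) over the compact set of $\Gamma$-invariant profiles that make only live edits. The idle profile has value zero, so $\mathbb Eu\ge(1-\eta)\mathbb Em$.

Fix $\omega$. Let $X''$ be $X'$ with position $\omega$ reset to $X_\omega$. Let $C_\omega$ be the set of symbols at $\omega$ among the candidates that agree with the most edits of $X\to X''$. This random set is independent of $X'_\omega$.

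Adding the edit $(\omega,\sigma)$ to $X''$ increases $u$ by one if $\sigma\in C_\omega$, and leaves $u$ unchanged otherwise. Moving probability from $X_\omega$ to $\sigma$ at position $\omega$ therefore changes (1) at the rate
$$g(\omega,\sigma)=\Pr(\sigma\in C_\omega)-(1-\eta).$$

By invariance, this rate is constant on the orbit of $\omega$. Making the same move on the whole orbit preserves invariance and has derivative $|\Gamma\omega|\,g(\omega,\sigma)$. Since $p$ is optimal, every live edit satisfies
$$p_\omega(X_\omega)>0\ \Rightarrow\ g(\omega,\sigma)\le0,\qquad p_\omega(\sigma)>0\ \Rightarrow\ g(\omega,\sigma)\ge0. \tag{2}$$

Now fix a live edit $(\omega,\sigma)$ and condition on a value of $X'_\omega$ that has positive probability.

If $X'_\omega=X_\omega$, the edit is settled exactly when $\sigma\notin C_\omega$. By (2), this has probability at least $\eta$.

If $X'_\omega=\sigma'\ne X_\omega$, then (2) gives $\sigma'\in C_\omega$ with probability at least $1-\eta\ge\eta$. In that event the edit at $\omega$ increases $u$. So every member of $\mathcal F'$ has the symbol $\sigma'$ at $\omega$, and $(\omega,\sigma)$ is settled. $\square$

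**Lemma 2.** *Let $0<\eta<\frac12$. Suppose that $\rho(X,T)\le k$ for all $T\in\mathcal F$ and that there are $N$ live edits. There is a rule that starts at $X$ and almost surely comes to rest at a member of $\mathcal F$, such that each profile is invariant under the elements of $\Gamma$ that preserve the history. It makes at most $k/(1-2\eta)$ edits in expectation and is unfinished after $t$ steps with probability at most $N(1-\eta)^t$.*

*Proof.* Apply Lemma 1 repeatedly. After each step, replace $X$ by $X'$, $\mathcal F$ by $\mathcal F'$, and $\Gamma$ by the stabilizer of $X'$ in $\Gamma$. This stabilizer preserves $\mathcal F'$.

Every $T\in\mathcal F'$ satisfies $\rho(X',T)\le\rho(X,T)-u+(m-u)$. Hence the non-negative quantity $\max_{T\in\mathcal F}\rho(X,T)$ drops in expectation by at least
$$\mathbb E[2u-m]\ge(1-2\eta)\mathbb Em.$$
Summing over the steps bounds the expected edits.

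Next, we claim that at each position $\omega$ there are at most as many new live edits as old live edits left unsettled.

- If $\omega$ was not edited, these are the same edits.
- If $\omega$ was edited and all of $\mathcal F'$ agrees with $X'_\omega$, there is no new live edit.
- Otherwise, all old live edits at $\omega$ are unsettled. The new live symbols are among $X_\omega$ and the old live symbols other than $X'_\omega$. As $X'_\omega$ was live, their number has not increased.

So the expected number of live edits after $t$ steps is at most $N(1-\eta)^t$. Once there are none, the family consists of the current assignment alone, and the rule stays idle. $\square$

To prove Theorem 1, take $X=G$, $\Gamma=\operatorname{Aut}(G)$, and $\eta=\varepsilon/4$, and let $\mathcal F$ consist of the copies of $F(G)$ nearest to $G$ in $\rho$. The graph $F(G)$ uses at most $n$ labels, so $N\le\binom n2+n^2\le2n^2$. Moreover, $1/(1-2\eta)\le1+\varepsilon$.

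The current family is an equivariant function of the history. We may thus apply Lemma 1 to one history in each isomorphism class and transport the profile to the others. This yields a recurrent editor with the bounds of Lemma 2. $\square$

### A.2 PROOF OF THEOREM 2

A *strategy* is a rule that chooses profiles from the history in any way, even using the names of the slots, subject to one restriction: each profile must be invariant under all automorphisms of the *current* graph.

Lemma 3 gives a slow strategy, and Lemma 4 constructs registers. Lemma 5 uses them to obtain a fast strategy, and Lemma 6 makes it nearly optimal. Finally, we convert strategies into one memoryless editor.

**Lemma 3.** *If $d(X,Y)=k$, some strategy leads from $X$ to a copy of $Y$ with at most $8k$ steps and $2k$ edits in expectation.*

*Proof.* Choose an edit that decreases $d(\cdot,Y)$ by one. Every edit in its orbit $O$ under the current automorphism group does the same. Make each of these independently with probability $1/(4|O|)$, and let $J$ be the number made.

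Then $\mathbb EJ=\frac14$ and $\Pr(J=1)\ge\frac14\cdot\frac34$. The expected change in distance is at most $\mathbb EJ-2\Pr(J=1)\le-\frac18$. Repeating this step until the distance is zero gives both bounds. $\square$

**Lemma 4** (Registers). *Let $\ell\ge2$ be an integer with $s=\lceil9\ell\log n\rceil\le n$. For every graph $X$ there are sets $A\subseteq D\subseteq V$ with $|A|=\ell$ and $|D|=s$, and a graph $X^\circ$ that differs from $X$ only on pairs inside $D$, with the following property. Call the pairs between $A$ and $V\setminus D$ register pairs. If $Z$ differs from $X^\circ$ only on register pairs, then every automorphism of $Z$ fixes $D$ pointwise and is an automorphism of $X^\circ$.*

*Proof.* For a set $A$, let $r:V\setminus A\to\{0,1\}^A$ record the adjacencies of each remaining slot to $A$.

**Choice of $A$.** We first find $A$ such that the orbit of $r$ under $\operatorname{Aut}(X-A)$ has size at most $n^{8\ell}$. Let $\hat X$ be a uniformly random copy of $X$. Its Shannon entropy satisfies $\operatorname{Ent}(\hat X)\le n\log n$.

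Fix a set $A$ of size $\ell$, and split $V\setminus A$ into two sets of size at most $n/2$. Let $U$ be either of them. The complement of $U$ contains disjoint $\ell$-sets $A_1=A,A_2,\dots,A_b$ with $b\ge\lfloor n/(2\ell)\rfloor\ge n/(4\ell)$. Let $R_j$ list the adjacencies between $A_j$ and $U$ in $\hat X$. Since $\hat X-A_j$ determines $R_1,\dots,R_{j-1}$, the chain rule and symmetry give
$$n\log n\ \ge\ \sum_{j=1}^b\operatorname{Ent}(R_j\mid\hat X-A_j)\ =\ b\,\operatorname{Ent}(R_1\mid\hat X-A).$$

Adding the bounds for the two choices of $U$ yields $\operatorname{Ent}(r\mid\hat X-A)\le8\ell\log n$, with $r$ taken in $\hat X$.

Given $\hat X-A$, the law of $r$ is invariant under $\operatorname{Aut}(\hat X-A)$. The conditional probability of each value is therefore at most the reciprocal of its orbit size. So the expected logarithm of the orbit size is at most $8\ell\log n$, and some copy of $X$ meets this bound. Renaming its slots gives the desired set $A$ in $X$.

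**Fixing $r$.** Suppose that a subgroup $\Delta\le\operatorname{Aut}(X-A)$ does not preserve $r$. Then $r$ is not constant on some orbit of $\Delta$. Choose $v$ in that orbit such that the value $r(v)$ occurs on at most half of it.

For uniform $\gamma\in\Delta$, we then have $r(\gamma v)=r(v)$ with probability at most $\frac12$. Hence at most half of the functions in the $\Delta$-orbit of $r$ agree with $r$ at $v$. Passing to the stabilizer of $v$ thus at least halves the orbit of $r$.

Repeating this gives a set $B\subseteq V\setminus A$ with $|B|\le8\ell\log n$ whose pointwise stabilizer in $\operatorname{Aut}(X-A)$ preserves $r$. Extend $A\cup B$ to a set $D$ of size $s$.

**Choice of $X^\circ$.** Replace the pairs inside $D$ by independent fair bits. Call an injection $\varphi:D\to V$ *bad* if it is not the identity and
$$X^\circ_e=X^\circ_{\varphi(e)}\quad\text{for every pair }e\subseteq D\text{ whose image is not a register pair.}$$

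Suppose that $\varphi$ moves $t\ge1$ slots. Each of them lies in at least $s-2$ pairs $e\subseteq D$ with $\varphi(e)\ne e$, so there are at least $t(s-2)/2$ such pairs. At most $\ell t$ pairs are mapped to register pairs, because one end must be mapped into $A$ and the other must be moved. This leaves at least
$$t(s-2-2\ell)/2\ \ge\ 6t\log n$$
equations between distinct pairs.

The arcs $e\to\varphi(e)$ of these equations form disjoint paths and cycles, and a pair not inside $D$ can only end a path. A path of $j$ equations holds with probability $2^{-j}$. A cycle of $j\ge2$ equations holds with probability $2^{1-j}\le2^{-j/2}$. So $\varphi$ is bad with probability at most $n^{-3t}$.

At most $n^{2t}$ injections move $t$ slots, and $\sum_{t\ge1}n^{-t}<1$. We can therefore fix $X^\circ$ with no bad injection.

**Verification.** Let $\gamma$ be an automorphism of $Z$. Its restriction to $D$ satisfies the displayed equations, so it is the identity. Further, $\gamma$ preserves $Z-A=X^\circ-A$. This graph differs from $X-A$ only on pairs that $\gamma$ fixes, so $\gamma$ preserves $X-A$. Since $\gamma$ fixes $B$ pointwise, it preserves $r$. Hence it preserves $X$, and therefore $X^\circ$. $\square$

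The *register* of a slot $v\notin D$ consists of the $\ell$ bits that say on which pairs $\{a,v\}$, $a\in A$, the graph $Z$ differs from $X^\circ$. By Lemma 4, every automorphism of $Z$ preserves the registers, whatever their content.

**Lemma 5.** *If $d(X,Y)=k$, some strategy leads from $X$ to a copy of $Y$ with $O(\log^4n)$ steps and $O(k\log n)$ edits in expectation.*

*Proof.* Let $L=\lceil\log n\rceil$, $\ell=8L$, and $s=\lceil9\ell\log n\rceil$. If $k\le s^2$, use Lemma 3.

Otherwise $s^2<k\le n^2$, so Lemma 4 applies. Use Lemma 3 to reach a copy of $X^\circ$, with at most $8s^2$ steps and $2k$ edits in expectation. Rename the slots so that this copy is $X^\circ$.

Choose a copy $Y^\circ$ of $Y$ with $\rho(X^\circ,Y^\circ)\le2k$. Let $S$ be the set of slots outside $D$ that are touched by the edits $X^\circ\to Y^\circ$, so that $|S|\le4k$. Let $\Gamma$ be the pointwise stabilizer of $D$ in $\operatorname{Aut}(X^\circ)$. An *attempt* has three stages.

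1. **Mark an image of $S$.** Simulate $5L$ steps of Lemma 2 with $\eta=\frac14$ on bit vectors indexed by $V\setminus D$. Start at zero, and use the indicator vectors of the sets $\gamma S$, $\gamma\in\Gamma$, as candidates. Record a flip at $v$ in step $t$ by flipping bit $t$ of the register of $v$.

   Every automorphism of the current graph lies in $\Gamma$ and preserves the registers, hence the simulated history. So these profiles are allowed. The stage makes at most $2|S|$ edits in expectation and fails with probability at most $n(3/4)^{5L}\le1/n$. If it succeeds, it ends at some set $\gamma S$.

2. **Name the marked slots.** In one step, flip each of the remaining $3L$ register bits of each slot in $\gamma S$ with probability $\frac12$. This is allowed because the registers determine $\gamma S$. The resulting strings are distinct except with probability at most $n^22^{-3L}\le1/n$.

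3. **Finish.** If both stages succeeded, every automorphism of the current graph preserves $X^\circ$ and fixes $D\cup\gamma S$ pointwise. The graph $\gamma Y^\circ$ differs from $\gamma X^\circ=X^\circ$ only within that set, so it is preserved as well. Hence we may move to $\gamma Y^\circ$ in one deterministic step.

If a stage fails, we return to $X^\circ$ in one deterministic step, which Lemma 4 allows, and try again. Each attempt takes at most $5L+2$ steps, makes $O(kL)$ edits in expectation, and succeeds with probability at least $1-2/n\ge\frac12$. $\square$

**Lemma 6.** *For $0<\delta\le1$, some strategy leads from $X$ to a copy of $Y$ with $O(\delta^{-1}\log^6n)$ steps and at most $(1+\delta)\,d(X,Y)$ edits in expectation.*

*Proof.* Write the edit bound of Lemma 5 as $\Lambda k$ with $\Lambda=O(\log n)$, and set $\eta=\delta/(2+2\Lambda)$. We proceed in rounds.

In a round that starts at $X$, let $\mathcal F$ consist of all nearest copies of $Y$. Apply Lemma 1 with $\Gamma=\operatorname{Aut}(X)$ to obtain $X'$. Pick $T\in\mathcal F'$, and let $\tilde X$ result from $X$ by making only the $u$ edits that agree with $T$. Use Lemma 5 to go from $X'$ to a copy of $\tilde X$.

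We have $d(\tilde X,Y)=d(X,Y)-u$ and $d(X',\tilde X)\le m-u$. Lemma 1 gives $\mathbb E[m-u]\le2\eta\,\mathbb Eu$. So the expected number of edits in the round is at most
$$\mathbb Eu+(1+\Lambda)\,\mathbb E[m-u]\ \le\ (1+\delta)\,\mathbb Eu.$$
The values of $u$ sum to at most the initial distance, which proves the edit bound.

To count the rounds, let $\tilde T$ be any copy of $Y$ nearest to $\tilde X$. Then
$$d(X,Y)\le\rho(X,\tilde T)\le\rho(X,\tilde X)+\rho(\tilde X,\tilde T)=d(X,Y).$$
Thus $\tilde T\in\mathcal F$, and the triangle inequality is tight at every position. It follows that $\tilde T$ agrees with all $u$ retained edits, so $\tilde T\in\mathcal F'$.

Consequently, every live edit for $\tilde X$ and its nearest copies of $Y$ is a live edit for $X$ that was left unsettled. At unedited positions, this follows from $\tilde T\in\mathcal F'$. At retained positions, there is no live edit. At the remaining positions, $\tilde X$ agrees with $X$ while $T$ disagrees with $X'$, so nothing was settled.

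The expected number of live edits thus shrinks by a factor $1-\eta$ per round, starting from at most $2n^2$. So there are $O(\eta^{-1}\log n)$ rounds in expectation. Given the past, each takes $O(\log^4n)$ steps in expectation. $\square$

We now prove Theorem 2. Write $d(X)=\min_{H\in\mathcal H}d(X,H)$, set $\delta=\varepsilon/12$, and let the integer $K=O(\delta^{-1}\log^6n)$ bound the expected steps in Lemma 6. All strategies stop when they reach $\mathcal H$. Define the *waste* of a step $X\to X'$ as
$$w=\rho(X,X')+d(X')-d(X).$$
Then $w\ge0$ and $d(X')-d(X)\le w/2$. Give the step the cost $w+\delta\,d(X)/K$, and let $\Phi(X)$ be the infimum of the expected total cost over all strategies from $X$.

We claim that $\Phi(X)\le12\delta\,d(X)$. Run the strategy of Lemma 6 towards a nearest member of $\mathcal H$ for at most $4K$ steps. The total waste $W$ of this phase has expectation at most $\delta\,d(X)$, and the distance never exceeds $d(X)+W/2$. So the expected cost of the phase is at most
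$$\delta\,d(X)+4\delta(1+\delta/2)\,d(X)\le6\delta\,d(X).$$
The phase misses $\mathcal H$ with probability at most $\frac14$, so its expected final distance is at most $(\frac14+\frac\delta2)d(X)\le d(X)/2$. Repeating such phases proves the claim.

Renaming the slots turns a strategy into a strategy, so $\Phi$ is invariant under isomorphism. For $X\notin\mathcal H$, take a strategy whose cost is at most $\Phi(X)+\delta\,d(X)/(2K)$. Its first profile is invariant under $\operatorname{Aut}(X)$ and satisfies
$$\mathbb E\,[\,w+\Phi(X')\,]+\frac{\delta}{2K}\,d(X)\ \le\ \Phi(X). \tag{3}$$

Choose such a profile for one graph in each isomorphism class outside $\mathcal H$, and use the idle profile on $\mathcal H$. This defines a memoryless editor. Summing (3) along its run from any $G$ gives
$$\mathbb E\sum_t w_t\le\varepsilon\,d(G),\qquad \mathbb E\sum_t d(X_t)\le24K\,d(G).$$

By the second inequality, the distance falls to at most half its initial value within $48K$ steps in expectation. This holds from every starting graph, and $2\log n+1$ halvings suffice. So the editor reaches $\mathcal H$ in $O(K\log n)$ expected steps. Its number of edits is $d(G)+\sum_tw_t$, which has expectation at most $(1+\varepsilon)d(G)$. $\square$

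### A.3 PROOF OF THEOREM 3

Let $h$ be the largest integer with $h2^h<n$. Then $h\ge4$ and $h\ge\frac12\log n$.

The graph $G$ has $h$ *parts*, where part $i$ consists of the nodes $(i,x)$ with $x\in\{0,1\}^h$. Nodes $(i,x)$ and $(j,y)$ are adjacent if and only if $i\ne j$ and $x_j=y_i$. The remaining nodes form a non-empty set $I$ of isolated nodes. The graph $H$ results from joining one node of $I$ to the clique $\{(i,0):1\le i\le h\}$. Counting edges gives $d(G,H)=h$.

Stop the editor at the first time $\tau$ at which it reaches a copy of $H$. Write its number of edits as $h+w$, so that $w\ge0$ and $\mathbb Ew\le\varepsilon h$.

A part is *fresh* in a step if no earlier step has touched it. A *probe* is an edit of a pair $\{z,v\}$ with $z\in I$ and $v$ in a fresh part, and $v$ is its *head*. Two probes *conflict* if their heads are equal or non-adjacent in $G$. Let $N_t$ be the number of probes in step $t$, and let $c_t$ be the largest number of disjoint conflicting pairs among them.

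**Many probes are needed, and conflicts are costly.** We claim that
$$\sum_{t\le\tau}c_t\le w\qquad\text{and}\qquad\sum_{t\le\tau}N_t\ge h-3w. \tag{4}$$
Both are immediate if $w\ge h$, since $\sum_tc_t\le(h+w)/2$.

So let $w<h$. Every node of a part then has degree at least $(h-1)2^{h-1}-2h>h$ in $X_\tau$, and an isomorphism from $H$ to $X_\tau$ must map $I$ to $I$. Hence some $z\in I$ has $h$ neighbors in the parts, and these form a clique in $X_\tau$. Call the first edit of each of these $h$ edges at $z$ *essential*, and the other $w$ edits *wasted*.

Consider two conflicting probes. Either one of them is wasted, or both are essential. In the latter case, the pair formed by their heads must have received a wasted edit. Disjoint conflicting pairs yield different wasted edits in this way, which gives the first inequality.

The neighbors of $z$ occupy at least $h-w$ parts, because each edge inside a part needs a wasted edit. Wasted edits touch at most $2w$ parts. Each of the other occupied parts is first touched by an essential edit, which is a probe. This gives the second inequality.

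**Simultaneous probes tend to conflict.** Condition on the history before step $t$. The possible probes $a$ occur independently with probabilities $q_a$. Let $\mu_t=\sum_aq_a$.

For fresh parts $i$ and $j$, flip bit $j$ of all nodes in part $i$ and bit $i$ of all nodes in part $j$. If $i=j$, flip that bit once. This map is an automorphism of $G$ that fixes every touched node. It thus preserves the history, and hence the profile.

Fix a possible probe $a$ with head in part $i$. In each fresh part $j\ne i$, the symmetry for $i,j$ shows that half of the total probe probability lies on probes that conflict with $a$. In part $i$, all other probes conflict with $a$, and the symmetry for $i,i$ shows that they carry at least half of the total there. So the probabilities of the probes that conflict with $a$ sum to at least $\mu_t/2$.

If $\mu_t\le\frac12$, the probability that exactly two probes occur and that they conflict is therefore at least $\frac14\mu_t^2(1-\mu_t)\ge\mu_t^2/8$.

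For general $\mu_t>0$, give each probe one of $r=\lceil2\mu_t\rceil$ colors, uniformly and independently. The same estimate applies to each color, with probabilities $q_a/r$. Pairs of different colors are disjoint, so
$$\mathbb E[c_t\mid\text{history}]\ \ge\ \frac{\mu_t^2}{8r}\ \ge\ \frac{\min(\mu_t,\mu_t^2)}{24}. \tag{5}$$

**Conclusion.** For $0<\theta\le1$ and $\mu\ge0$, we have $\mu\le\theta+\min(\mu,\mu^2)/\theta$. With (4) and (5), this yields
$$(1-3\varepsilon)h\ \le\ \mathbb E\sum_{t\le\tau}\mu_t\ \le\ \theta\,\mathbb E\tau+\frac{24\varepsilon h}{\theta}.$$
Taking $\theta=100\varepsilon$ gives $\mathbb E\tau\ge0.73h/(100\varepsilon)\ge\log n/(280\varepsilon)$. $\square$

### A.4 PROOF OF THEOREM 4

Set $h=2K+1$. For any integer $b\ge2^h$, let $q=4000b^2$ and $r=20b+1$. Consider the words $x_1y_1\cdots x_hy_h$ with *letters* $x_j\in\{1,\dots,q\}$ and *bits* $y_j\in\{0,1\}$.

The graph $G$ has $r$ nodes for each word, and one isolated node $z$. Two nodes are adjacent if their words differ and the first difference is at a bit. Within a clique, the bits $y_1,\dots,y_{j-1}$ determine the letters $x_1,\dots,x_j$. So the largest cliques have $2^h$ nodes, one for each bit string. The graph $H$ results from joining $z$ to such a clique. Then $d(G,H)=2^h$ and $n=r(2q)^h+1=O_K(b^{4K+3})$.

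It suffices to show that an editor with at most $b$ expected edits in $K$ steps succeeds with probability at most $3/10$.

**Collisions are rare.** A prefix is *visited* once a node whose word begins with it has been touched. A *branch* is an unvisited prefix ending in a letter, all of whose shorter prefixes ending in a letter are visited. A step has a *collision* if two of its edits touch nodes under the same branch, with branches taken at the start of the step.

Let $\mu_t$ be the expected number of edits in step $t$, given the history. By Markov's inequality, the total number of edits and the sum $\sum_t\mu_t$ each exceed $10b$ with probability at most $1/10$.

Suppose that at most $10b$ edits precede step $t$. Then each branch belongs to a class of at least $q-20b\ge q/2$ branches that differ only in their last letter. Any two of these are exchanged by an automorphism that preserves the history.

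Let $\nu_\beta$ be the conditional expected number of edits that touch a node under the branch $\beta$. Then $\sum_\beta\nu_\beta\le2\mu_t$, and so $\nu_\beta\le4\mu_t/q$ by symmetry. By independence, the probability of a collision is at most
$$\tfrac12\sum_\beta\nu_\beta^2\le4\mu_t^2/q.$$

Sum this over the steps $t$ that have at most $10b$ earlier edits and $\mu_1+\dots+\mu_t\le10b$. The sum is at most $400b^2/q=1/10$. Hence, with probability at least $7/10$, there are at most $10b$ edits and no collision. Assume this event, and suppose that $X_\tau$ is a copy of $H$ for some $\tau\le K$.

**A whole clique must be touched.** Every node other than $z$ has degree at least $r(2q)^{h-1}-10b>2^h$ in $X_\tau$. So an isomorphism from $H$ to $X_\tau$ fixes $z$.

Let $P$ and $P'$ be the adjacency matrices of $G-z$ and $X_\tau-z$. They differ in fewer than $r$ entries. In each matrix, every row and every column occurs at least $r$ times.

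Given nodes $u$ and $v$, we can therefore choose a column $v'$ that equals column $v$ in $P$ and is the same in both matrices. Likewise, we can choose a row $u'$ that equals row $u$ in $P'$ and is the same in both matrices. Then
$$P_{uv}=P_{uv'}=P'_{uv'}=P'_{u'v'}=P_{u'v'}=P_{u'v}=P'_{u'v}=P'_{uv}.$$
So $P=P'$. The neighbors of $z$ in $X_\tau$ thus form a clique $Q$ of size $2^h$ in $G$, and all of them have been touched.

**This cannot happen in $K$ steps.** We show by induction on $t\le K$ that, after $t$ steps, some word of $Q$ has an unvisited prefix ending in $x_{2t+1}$. This is clear for $t=0$.

For $t<K$, such a prefix is a branch or extends one. Since there is no collision, the next step touches at most two nodes under it. But the words of $Q$ contain four extensions of it that end in $x_{2t+3}$, one for each choice of $y_{2t+1}$ and $y_{2t+2}$. One of them remains unvisited, which completes the induction.

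Taking $t=\tau$ gives an untouched node of $Q$, a contradiction. $\square$
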